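# How weak dependence lets a model hide a feature from SHAP at every input

Claude

*Autonomous unpublished manuscript*

## Abstract

A small SHAP value is commonly read as evidence that a model does not use a feature. Known attacks undermine this reading by changing the model off the data. Bhattacharjee, Frohnapfel and von Luxburg proved that such changes always leave a trace: if a feature's SHAP value is zero on the whole product of the marginal supports, then the model ignores the feature there.

We show that in high dimension this trace can be superpolynomially small. Suppose that the feature is nearly independent of $d-1$ other features, which are weakly correlated among themselves. Then *every* bounded model of fixed interaction order has a bounded twin that nearly equals it on the data, and in which the feature's exact interventional SHAP value is $O(\exp(-cd^{1/3}))$ at *every* point of $\mathbb R^d$. If dependence first appears among $k$-tuples of features, the exponent is $1/(2k-1)$, and we prove that it is optimal for every $k$.

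A dichotomy follows. For a stationary process with exponential uniform mixing, SHAP has a soundness guarantee with polynomial loss if and only if the process is i.i.d. Our main tool is a symbol for the SHAP operator, the Laplace transform of $e^{is^k}$, whose complex zeros generate the hidden models.

**Keywords:** Interpretability, Shapley values, feature selection, soundness, concentration of measure, oscillatory integrals

## 1 Introduction

SHAP (Lundberg and Lee, 2017) explains a prediction $f(x)$ by assigning a number $\phi_j(\mu,f,x)$ to each of the $d$ features. Scientists average the absolute values of these numbers to decide which features to drop. Auditors inspect them to decide whether a model uses a protected attribute. Both rely on *soundness*: a feature with small SHAP values should matter little to the model.

Two distributions enter this procedure. The *background* $\mu$ supplies the values of removed features, and is normally the data distribution. The *evaluation distribution* supplies the points $x$ that are explained.

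Bhattacharjee, Frohnapfel and von Luxburg (2025), henceforth BFL, showed that evaluating on the data alone is unsound. They also proved two positive results. Let $\mu^*$ be the product of the marginals of $\mu$.

- With background $\mu$, a feature whose SHAP value is exactly zero on the support of $\mu^*$ can be discarded (their Theorem 6).
- With $\mu^*$ in both roles, a feature with aggregate SHAP value $\epsilon$ can be discarded from a $[0,1]$-valued model at mean squared error $d^2\epsilon$ under $\mu^*$ (their Theorem 11).

The first result concerns the usual SHAP values, but it needs exact zeros. The second tolerates errors, but it concerns different SHAP values. The question that remains is the one a user of SHAP faces:

> *If the usual SHAP value of a feature is negligible at every possible input, can the feature be discarded?*

### 1.1 Our Contributions

The answer is no, even for very simple data. Let $X_1$ be a fair sign that is independent of all other features. Let those be fair signs that form independent pairs with correlation $0.1$. We construct a model $f$, bounded by an absolute constant, with
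$$\mathbb E\,(f(X)-X_1)^2\le C/d\qquad\text{and}\qquad \sup_x|\phi_1(\mu,f,x)|\le Ce^{-cd^{1/3}}.$$
On the data this model essentially outputs Feature 1, and no other feature is a proxy for it. Yet Feature 1 has negligible aggregate SHAP value under every evaluation distribution.

In Section 3 we prove this for a large class of weakly dependent distributions and for all models of fixed interaction order. Section 4 shows that the rate is optimal and describes a remedy. Section 5 develops the tools. The main results are:

- **A masking theorem** (Theorem 4), whose assumptions are met by Markov chains, Gaussians and independent blocks.
- **A dichotomy** (Theorem 7). Among stationary processes with exponential uniform mixing, the independent case treated by BFL is the only one with a polynomial soundness guarantee.
- **A matching converse** (Theorem 9). It shows that the exponent $1/(2k-1)$ is optimal, where $k$ is the lowest order of dependence.

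For practitioners, this means that explaining more points, or more cleverly chosen ones, does not repair SHAP. The essential part of the procedure proposed by BFL is the change of background.

### 1.2 Related Work

**Fooling SHAP.** Slack et al. (2020) introduced models that recognize the artificial inputs on which SHAP evaluates them. We use this idea as well. Their attack, and the counterexamples of BFL, control the explanations of data points. Controlling all inputs is harder, because every artificial input used for cancellation must itself be explained. Theorem 6 of BFL shows that this cannot be done exactly.

Frye et al. (2021) observe that a feature can be hidden by substituting a perfect proxy, in which case it can be discarded at no cost. Laberge et al. (2023) bias the background sample. We use the exact background and no proxy.

**SHAP and feature relevance.** Bilodeau et al. (2024) show that an attribution at one point need not reveal the model's behavior near that point. Huang and Marques-Silva (2024) and Arenas et al. (2026) compare SHAP with logical relevance at a given instance. Raskutti et al. (2026) study what an importance score of exactly zero means. Our results are quantitative and hold at all inputs simultaneously.

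**Techniques.** We start from the integral formula of Owen (1972) and the operator viewpoint of BFL. The mechanism is analogous to the appearance of tiny singular values in Toeplitz matrices whose symbol has nonzero winding number (see Böttcher, 1997), though we use no result from that theory. Truncating an approximate inverse at its optimal order is a standard device of asymptotic analysis.

## 2 Preliminaries

### 2.1 Notation

Let $X\sim\mu$ be a random vector in $\mathbb R^d$. The feature under study is always Feature 1, and $i$ is the imaginary unit. We write $(x_S,y_{S^c})$ for the point that agrees with $x$ on $S$ and with $y$ elsewhere. All functions are measurable. The norm $\|\cdot\|_\infty$ is the supremum over *all* inputs, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable.

A function has *order at most $\ell$* if it is a finite sum of bounded functions of at most $\ell$ coordinates each. A sum of decision trees of depth $\ell$ is an example. Unless stated otherwise, constants $C,c>0$ depend only on the integers $k$ and $\ell$ and may change from line to line.

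### 2.2 SHAP values and the cost of discarding a feature

**Definition 1 (SHAP value).** Let $v_S(x)=\mathbb E f(x_S,X_{S^c})$. The interventional SHAP value of Feature 1 is
$$\phi_1(\mu,f,x)=\frac1d\sum_{S\subseteq[d]\setminus\{1\}}\binom{d-1}{|S|}^{-1}\big(v_{S\cup\{1\}}(x)-v_S(x)\big).$$

The weight of $S$ equals $\int_0^1t^{|S|}(1-t)^{d-1-|S|}dt$. Hence, if $f$ depends only on $x_1$ and $x_J$ for some $J\subseteq[d]\setminus\{1\}$, then
$$\phi_1(\mu,f,x)=\int_0^1\mathbb E\big[f(x_1,x_{S_t},X_{J\setminus S_t})-f(X_1,x_{S_t},X_{J\setminus S_t})\big]\,dt.\tag{1}$$
Here $S_t$ contains each element of $J$ independently with probability $t$.

**Definition 2 (Cost of discarding).** The cost of discarding Feature 1 is
$$\Delta(\mu,f)=\inf_g\mathbb E\big(f(X)-g(X_2,\dots,X_d)\big)^2.$$

This cost is measured on the real data, and $g$ may exploit any available proxy.

### 2.3 Weakly dependent features

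Fix $J\subseteq[d]\setminus\{1\}$ and let $n=|J|$.

**Definition 3 (Weak dependence).** Let $k\ge2$, $\rho>0$ and $K\ge1$. The features in $J$ are *$(k,\rho,K)$-dependent* if there are maps $z_j:\mathbb R\to[-1,1]$ such that $Z=(z_j(X_j))_{j\in J}$ satisfies:

1. **Concentration:** $\|\psi(Z)-\mathbb E\psi(Z)\|_r\le K\sqrt r$ for all $r\ge1$ and all convex $\psi:[-1,1]^J\to\mathbb R$ that are 1-Lipschitz in the Euclidean norm.
2. **No dependence below order $k$:** $\mathbb E\prod_{j\in S}Z_j=0$ whenever $0<|S|<k$.
3. **Dependence at order $k$:** $\mathbb EP(Z)\ge\rho n$ for some multilinear homogeneous polynomial $P$ of degree $k$ with $\|\nabla^2P\|_{\rm op}\le1$ on $[-1,1]^J$.

We call $T=\rho^2n/K^2$ the *total dependence*.

Condition 1 is the standard convex concentration property. It holds with an absolute constant for independent coordinates (Talagrand, 1996). More generally, define the uniform mixing coefficients of a sequence $(Z_j)$ by
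$$\operatorname{mix}(h)=\sup|\mathbb P(E'\mid E)-\mathbb P(E')|.$$
The supremum is over all $j$, all non-null events $E$ determined by $Z_1,\dots,Z_j$, and all events $E'$ determined by $Z_{j+h},Z_{j+h+1},\dots$. Samson (2000) proved that $[-1,1]$-valued sequences satisfy Condition 1 with
$$K\le C\Big(1+\sum_{h\ge1}\sqrt{\operatorname{mix}(h)}\Big).\tag{2}$$

For $k=2$, Condition 2 only says that $Z$ is centered. Condition 3 holds in two basic situations.

- **Disjoint tuples.** Suppose $J$ is a disjoint union of $k$-sets $e$, each with $|\mathbb E\prod_{j\in e}Z_j|\ge\rho_0$. Take $P=\frac1{k-1}\sum_e\pm\prod_{j\in e}z_j$. This gives $\rho=\rho_0/(k(k-1))$.
- **General correlations.** Let $k=2$, and let $\Gamma$ be the covariance matrix of $Z$ with its diagonal set to zero. Let $\Gamma'$ be the spectral sign of $\Gamma$, also with its diagonal set to zero. Then $\|\Gamma'\|_{\rm op}\le2$, and $P=z^\top\Gamma'z/4$ gives $\rho=\|\Gamma\|_*/(4n)$. This is a quarter of the mean absolute eigenvalue of $\Gamma$.

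## 3 SHAP Values under Weak Dependence

### 3.1 Uniformly tiny SHAP values do not justify discarding a feature

Let $\beta$ be the total variation distance between the law of $(X_1,X_J)$ and the product of the laws of $X_1$ and $X_J$. Nothing is assumed about features outside $J\cup\{1\}$.

**Theorem 4 (Masking a feature at every input).** *Let the features in $J$ be $(k,\rho,K)$-dependent. Let $f_0(x_1,x_J)\in[-1,1]$ be any model such that $f_0(x_1,\cdot)$ has order at most $\ell$ for every $x_1$. Then there is a model $f:\mathbb R^d\to[-C,C]$ with*
$$\mathbb E\big(f(X)-f_0(X)\big)^2\le\frac CT\qquad\text{and}\qquad\sup_{x\in\mathbb R^d}|\phi_1(\mu,f,x)|\le C\exp\big(-cT^{1/(2k-1)}\big)+C\beta .$$

The explanation can also be prescribed. Given $u:\mathbb R\to[-1,1]$, apply the theorem to $(f_0-u(x_1))/2$, double the result and add $u(x_1)$. The new model still nearly equals $f_0$ on the data. Its SHAP value is $u(x_1)-\mathbb Eu(X_1)$ at every input, up to twice the error above.

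### 3.2 Proof of Theorem 4

Both terms of (1) are governed by one operator.

**Definition 5 (Averaging operator).** For a bounded function $g$ on $\mathbb R^J$, let
$$(Ag)(x)=\int_0^1\mathbb E\,g(x_{S_t},X_{J\setminus S_t})\,dt .$$

This is the operator $A_1$ of BFL, acting on functions of $x_J$. They show that it is injective. The next lemma says that its *approximate* kernel is nevertheless rich enough to imitate every low-order function on the data.

**Lemma 6 (Approximate kernel of $A$).** *Let the features in $J$ be $(k,\rho,K)$-dependent. There are a function $\mathcal E$ with $\mathbb E\,\mathcal E(X_J)^2\le C/T$ and a linear map $M$, defined on functions of order at most $\ell$, such that whenever $\|w\|_\infty\le1$:*

1. ***Boundedness:*** $\|Mw\|_\infty\le C$.
2. ***Agreement on the data:*** $|Mw-w|\le\mathcal E$ *pointwise.*
3. ***Invisibility:*** $\|AMw\|_\infty\le C\exp(-cT^{1/(2k-1)})$.

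*If $w$ is jointly measurable in its argument and a parameter, then so is $Mw$.*

We explain the construction in Section 5 and give the full proof in Appendix A.1.

**Proof of Theorem 4.** Put $f(x)=(Mf_0(x_1,\cdot))(x_J)$. Properties 1 and 2 bound $f$ and $f-f_0$.

The first term of (1) is $(AMf_0(x_1,\cdot))(x_J)$. In the second term, replace $X_1$ by an independent copy $X_1'$. This changes it by at most $2\|f\|_\infty\beta$ and turns it into $\mathbb E\,(AMf_0(X_1',\cdot))(x_J)$. Property 3 bounds both expressions. ∎

If $f_0$ does not involve $x_J$, then $f=f_0\cdot M\mathbf 1$. This single factor also masks many features at once. For an additive model $f_0=\sum_{j\notin J}u_j(x_j)$, the SHAP value of Feature $j\notin J$ in $f_0\cdot M\mathbf 1$ is its SHAP value in $u_j\cdot M\mathbf 1$, to which the theorem applies.

### 3.3 Among mixing processes, only independence gives a polynomial guarantee

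**Theorem 7 (Dichotomy).** *Let $(X_j)_{j\ge1}$ be a stationary real-valued process whose uniform mixing coefficients decay exponentially. Let $\mu_d$ be the law of $(X_1,\dots,X_d)$.*

1. *If the process is i.i.d., then $\Delta(\mu_d,f)\le d^2\,\mathbb E|\phi_1(\mu_d,f,X)|$ for all $d$ and all $f:\mathbb R^d\to[0,1]$.*
2. *Otherwise, let $k$ be the smallest size of a set of coordinates that are not mutually independent. There is $c>0$, depending on the process, such that for every large $d$ some $f:\mathbb R^d\to[0,1]$ satisfies*
$$\Delta(\mu_d,f)\ge c\qquad\text{and}\qquad\sup_{x\in\mathbb R^d}|\phi_1(\mu_d,f,x)|\le\exp\big(-cd^{1/(2k-1)}\big).$$

Part 1 is Theorem 11 of BFL, and Part 2 is new. Part 2 rules out every inequality of the form $\Delta\le Cd^C\|\phi_1\|_\infty^{1/C}$. It applies, with $k=2$, to every stationary irreducible aperiodic finite Markov chain that is not i.i.d.

The features need not be arranged in a sequence.

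**Corollary 8 (Gaussian data).** *Let $\mu=\mathcal N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with eigenvalues in $[1/B,B]$ and $\sum_{j\ne h}\Sigma_{jh}^2\ge d/B$. If $d\ge d_0(B)$, then some $f:\mathbb R^d\to[0,1]$ has $\Delta(\mu,f)\ge c$ and $\sup_x|\phi_1(\mu,f,x)|\le\exp(-cd^{1/3})$, where $c=c(B)>0$.*

Both results are proved in Appendix A.

## 4 What SHAP Values Still Certify

### 4.1 The exponent is optimal

For $k\ge2$ and $0<\rho\le1/2$, the *parity block distribution* on $\{\pm1\}^d$, $d=km+1$, is defined as follows. Feature 1 is an independent fair sign. The other features form $m$ independent blocks $e$ of size $k$, each with density $1+\rho\prod_{j\in e}x_j$ relative to the uniform distribution. For $k=2$ these are the correlated pairs of Section 1.1.

**Theorem 9 (Matching converse).** *For the parity block distribution and every $f:\{\pm1\}^d\to\mathbb R$,*
$$\max_y|f(1,y)-f(-1,y)|\le Cd^2\exp\big(C(\rho^2d)^{1/(2k-1)}\big)\max_x|\phi_1(\mu,f,x)|.$$

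By (2) and the disjoint tuples example, Theorem 4 applies to this distribution with $\beta=0$ and $T\ge c\rho^2d$. So the exponent in Theorem 4 is optimal for every $k$. Once $\rho^2d\ge C(\log d)^{2k-1}$, the best factor in Theorem 9 is $\exp\big(\Theta((\rho^2d)^{1/(2k-1)})\big)$.

**Proof sketch (full proof in Appendix B).** We expand $A^{-1}$ around the independent case. The $r$-th term involves $r-1$ derivatives with respect to the correlation parameter. Giving this parameter an imaginary part $\eta$ costs only a factor $e^{2m\eta^2}$ in total variation, so Cauchy's estimates control the series. ∎

### 4.2 An independent background gives a guarantee on the real data

The guarantee of BFL measures error under $\mu^*$. A guarantee under $\mu$ follows easily from a known expansion. Let $E_j$ integrate out coordinate $j$ against its marginal. Let $\mu'$ draw a point from $\mu$ and, with probability $1/2$, redraw one uniformly chosen coordinate from its marginal.

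**Proposition 10 (Soundness with a scrambled background).** *For every $\mu$ and every bounded $f$,*
$$\mathbb E_{x\sim\mu}|f(x)-E_1f(x)|\le2d\;\mathbb E_{x\sim\mu'}|\phi_1(\mu^*,f,x)|.$$

**Proof.** Let $f_S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_jf$. Then $\phi_1(\mu^*,f,\cdot)=\sum_{S\ni1}f_S/|S|$ (see Bordt and von Luxburg, 2023). Since $\sum_j(I-E_j)f_S=|S|f_S$, we have pointwise
$$f-E_1f=\sum_{j=1}^d(I-E_j)\,\phi_1(\mu^*,f,\cdot).$$
Take absolute values and integrate against $\mu$. ∎

## 5 Technical Toolbox: The Symbol of the SHAP Operator

Section 5.1 constructs a statistic on which $A$ acts almost deterministically. Section 5.2 finds a kernel for the resulting one-dimensional operator.

### 5.1 Hybrids and witnesses

Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X_J$, which we call *sources*.

**Definition 11 (Hybrid).** Let $x\in\mathbb R^J$, and let $a,b_1,\dots,b_m\ge0$ have sum $s>0$. The hybrid $Y=Y(x;a,b_1,\dots,b_m)$ copies each coordinate, independently, from $x$ with probability $a/s$ and from $X^{(h)}$ with probability $b_h/s$.

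In this notation, $Ag(x)=\int_0^1\mathbb E\,g(Y(x;t,1-t))\,dt$.

**Definition 12 (Witness).** A real function $Q$ of order at most $k$ is a *$(k,\sigma)$-witness* if, for every hybrid, the *defect*
$$D=s^kQ(Y)-a^kQ(x)-\sum_{h=1}^mb_h^k$$
satisfies $\|D\|_r\le\sigma\sqrt r\,s^k$ for all $r\ge1$.

Taking $a=0$ and $m=1$ shows that $Q(X_J)$ is concentrated around 1.

**Lemma 13 (Weak dependence yields a witness).** *If the features in $J$ are $(k,\rho,K)$-dependent, then $Q(x)=P(z(x))/\mathbb EP(Z)$ is a $(k,C/\sqrt T)$-witness.*

The proof is in Appendix C.1.

### 5.2 The symbol and its zeros

For $\operatorname{Re}\lambda>0$, define
$$F_j(\lambda)=\int_0^\infty s^je^{-\lambda s+is^k}\,ds .$$
We call $F_0$ the *symbol*. Its derivative is $-F_1$.

**Lemma 14 (The symbol has zeros).** *For all $k\ge2$ and $\ell\ge0$ there is $\lambda_0$ with $\operatorname{Re}\lambda_0>0$ such that $F_0(\lambda_0)=0$ and $F_j(\lambda_0)\ne0$ for $1\le j\le\ell+1$.*

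The proof is in Appendix C.2.

**Proof sketch of Lemma 6 (full proof in Appendix A.1).** Suppose first that the defect were zero. Then $A$ would map $G(Q(x))$ to $\int_0^1G\big(t^kQ(x)+(1-t)^k\big)dt$. Take
$$G(q)=\frac1{F_1(\lambda_0)}\int_0^\infty s\,e^{-\lambda_0s+iqs^k}ds .$$
This function is bounded, and $G(1)=1$. The substitution $a=ts$, $b=(1-t)s$ factorizes its average:
$$\int_0^1G\big(t^kq+(1-t)^k\big)dt=\frac{F_0(\lambda_0)}{F_1(\lambda_0)}\int_0^\infty e^{-\lambda_0a+iqa^k}da=0\qquad\text{for every }q\in\mathbb R.$$
So $G\circ Q$ would equal 1 on the data and would be annihilated by $A$ everywhere.

The actual defect has size $\sigma$. We cancel its first $R$ orders, which leaves an error of about $(C\sigma R^{k-1/2})^R$. The best choice is $R\asymp\sigma^{-2/(2k-1)}\asymp T^{1/(2k-1)}$. The cancellation requires dividing by the symbol, so we carry it out on a circle around $\lambda_0$ and take a residue. ∎

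## 6 Discussion

In every finite dimension, the SHAP values of a feature determine whether a model uses it. Our results show how unstable this determination is. Weak dependence among *other* features suffices to make a decisive feature almost invisible at all inputs. The failure occurs for distributions with full support and for exactly computed SHAP values.

The results have limits. Our models are constructed, and we do not claim that ordinary training produces them. We have not optimized the constants, so the theorems do not say at which dimension the effect becomes large. They concern interventional SHAP only. Finally, the matching converse is proved for parity blocks. Whether $1/3$ is also the exact exponent for weakly dependent Markov chains and Gaussians is left open.

## Appendix A. Proofs from Section 3

### A.1 Proof of Lemma 6

Let $Q$ be the witness of Lemma 13, with $\sigma=C/\sqrt T$. We prove the lemma with $\mathcal E=C(|Q-1|+\sigma)$. This function has the required second moment, because $\|Q(X_J)-1\|_2\le\sqrt2\,\sigma$.

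We may assume that $\sigma$ is below a small constant, since otherwise the identity map works. We allow complex-valued functions; for real $w$, take the real part of $Mw$ at the end. The proof is by induction on $\ell$, and the induction hypothesis is used only in Step 5.

Take $\lambda_0$ from Lemma 14. Fix a small circle $\mathcal C$ around it whose closed disc contains no other zero of $F_0$ and lies in a half-plane $\operatorname{Re}\lambda\ge3\alpha>0$. For $\lambda\in\mathcal C$, define complex measures on $[0,\infty)$ by
$$\tau(db)=\frac{e^{-\lambda b+ib^k}}{F_0(\lambda)}\,db,\qquad\kappa=\delta_0-\tau .$$
Then $\tau$ has total mass 1 and $\kappa$ has total mass 0. The integrals of $e^{2\alpha b}$ against $|\tau|$ and $|\kappa|$ are at most $C$. All estimates below are uniform in $\lambda\in\mathcal C$ and in $x$.

**Step 1: Correction terms.** Let $w$ have order at most $\ell$, with $\|w\|_\infty\le1$. For a hybrid $Y$ with $a>0$, total weight $s$ and defect $D$, put
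$$W_r(x;a,b_1,\dots,b_m)=s^\ell\,\mathbb E[w(Y)D^r].$$
If $\psi$ is a function of $p$ coordinates, then $s^p\,\mathbb E\psi(Y)$ is a homogeneous polynomial of degree $p$ in the weights. This follows by summing over the possible origins of these coordinates. Since $wQ^j$ has order at most $\ell+kj$, expanding $D^r$ shows that $W_r$ is a homogeneous polynomial of degree $kr+\ell$ in $(a,b_1,\dots,b_m)$. Setting $b_h=0$ deletes source $h$.

Define
$$U_r(x,a)=\sum_{m\ge0}\int W_r(x;a,b_1,\dots,b_m)\,\kappa(db_1)\cdots\kappa(db_m).\tag{3}$$
The terms with $m>kr+\ell$ vanish, because each monomial then omits some $b_h$ and $\kappa$ has mass zero.

The witness property gives $\mathbb E|D|^r\le(\sigma\sqrt r)^rs^{kr}$, and therefore $|W_r|\le(\sigma\sqrt r)^rs^{kr+\ell}$. Now use $s^p\le p!\,\alpha^{-p}e^{\alpha s}$ and $(kr+\ell)!/r!\le C^{r+1}r^{(k-1)r}$. Each of the at most $kr+\ell$ integrations in (3) costs a factor $C$. So there is a constant $C_1$ such that
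$$\frac{\mathbb E|D|^r}{r!}\le C\varepsilon_re^{\alpha s},\qquad\frac{|U_r(x,a)|}{r!}\le C\varepsilon_re^{\alpha a},\qquad\text{where }\varepsilon_r=(C_1\sigma r^{k-1/2})^r,\ \varepsilon_0=1.\tag{4}$$
Let $R=\lfloor(2eC_1\sigma)^{-2/(2k-1)}\rfloor\ge1$. Then
$$\varepsilon_r\le(2e)^{-r}\ \text{ for }r\le R,\qquad\sum_{r=1}^R\varepsilon_r\le C_1\sigma\sum_{r\ge1}r^{k-1/2}(2e)^{1-r}\le C\sigma.\tag{5}$$

**Step 2: Exact cancellation.** Let $Y=Y(x;a,b)$ have defect $D$. We claim that for every integer $p\ge0$,
$$\int\sum_{r=0}^p\binom pr\mathbb E\big[D^{p-r}U_r(Y,a+b)\big]\,\tau(db)=\begin{cases}a^\ell w(x),&p=0,\\0,&p\ge1.\end{cases}\tag{6}$$
Form $Y'=Y(Y;a+b,b_1,\dots,b_m)$ with fresh sources, and let $D'$ be its defect. Then $Y'$ is also a hybrid of $x$, with weights $(a,b,b_1,\dots,b_m)$. Its defect as a hybrid of $x$ is $D+D'$. By (3) and the binomial theorem, the left side of (6) equals
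$$\sum_{m=0}^{kp+\ell}\int W_p(x;a,b,b_1,\dots,b_m)\,\tau(db)\,\kappa(db_1)\cdots\kappa(db_m).$$
Let $I_m=\int W_p(x;a,b_1,\dots,b_m)\,d\kappa^{\otimes m}$. Since $\tau=\delta_0-\kappa$, the $m$-th summand is $I_m-I_{m+1}$. As $I_{kp+\ell+1}=0$, the sum is $I_0=W_p(x;a)$. A hybrid without sources equals $x$ and has defect zero, which proves (6).

**Step 3: An approximate inverse.** For $\lambda\in\mathcal C$, set
$$g_\lambda(x)=\frac1{F_0(\lambda)}\sum_{r<R}\frac{i^r}{r!}\int_0^\infty s\,e^{-\lambda s+is^kQ(x)}\,U_r(x,s)\,ds .$$
By (4) and (5), $\|g_\lambda\|_\infty\le C$.

In $Ag_\lambda$, substitute $a=ts$ and $b=(1-t)s$, so that $s\,ds\,dt=da\,db$. Since $s^kQ(Y)=a^kQ(x)+b^k+D$, we obtain
$$Ag_\lambda(x)=\int_0^\infty e^{-\lambda a+ia^kQ(x)}\int\mathbb E\Big[e^{iD}\sum_{r<R}\frac{i^r}{r!}U_r(Y,a+b)\Big]\tau(db)\,da .$$
In the $r$-th summand, replace $e^{iD}$ by its Taylor polynomial of degree $R-r-1$. Because $D$ is real, the remainder is at most $|D|^{R-r}/(R-r)!$. By (4) and (5), the expectation changes by at most
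$$C\sum_{r<R}\varepsilon_{R-r}\,\varepsilon_r\,e^{2\alpha(a+b)}\le CR(2e)^{-R}e^{2\alpha(a+b)}.$$
After integration over $a$ and $b$, this error is at most $Ce^{-R}$.

Among the remaining terms, those of total order $p<R$ form $i^p/p!$ times the left side of (6). Only $p=0$ survives. Hence
$$\|Ag_\lambda-h_\lambda\|_\infty\le Ce^{-R},\qquad\text{where}\quad h_\lambda(x)=w(x)\int_0^\infty a^\ell e^{-\lambda a+ia^kQ(x)}da .\tag{7}$$

**Step 4: The residue.** Let $g=\frac1{2\pi i}\oint_{\mathcal C}g_\lambda\,d\lambda$. The function $\lambda\mapsto h_\lambda(x)$ is holomorphic for $\operatorname{Re}\lambda>0$, so its contour integral vanishes. Therefore (7) gives
$$\|g\|_\infty\le C,\qquad\|Ag\|_\infty\le Ce^{-R}\le C\exp(-cT^{1/(2k-1)}).\tag{8}$$

**Step 5: The value on the data.** By (4) and (5), the terms with $r\ge1$ contribute at most $C\sigma$ to $g(x)$. In the term with $r=0$, replacing $Q(x)$ by 1 costs at most $C|Q(x)-1|$. What remains is
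$$\frac1{2\pi i}\oint_{\mathcal C}\frac1{F_0(\lambda)}\int_0^\infty s\,e^{-\lambda s+is^k}U_0(x,s)\,ds\,d\lambda .\tag{9}$$
The summand $m=0$ of $U_0(x,s)$ is $s^\ell w(x)$. It contributes $\gamma w(x)$ to (9), where
$$\gamma=\operatorname{Res}_{\lambda_0}\frac{F_{\ell+1}}{F_0}=-\frac{F_{\ell+1}(\lambda_0)}{F_1(\lambda_0)}\ne0 .$$

Let $w'$ be the contribution of the summands with $m\ge1$. It is linear in $w$ and bounded by $C$. We claim that $w'$ has order at most $\ell-1$, and that it is zero if $\ell=0$.

To see this, write $w$ as a sum of functions of at most $\ell$ coordinates, and expand $W_0$ over the origins of these coordinates. A term that takes $\ell$ coordinates from $x$ has weight $a^\ell$. It contains no $b_h$, so $\kappa$ annihilates it. Every other term depends on at most $\ell-1$ coordinates of $x$. This proves the claim.

We have shown that $|g-\gamma w-w'|\le C(|Q-1|+\sigma)$. Let $M'$ be the map for order $\ell-1$ given by induction, with $M'=0$ if $\ell=0$. Define
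$$Mw=\gamma^{-1}(g-M'w').$$
Properties 1 and 3 follow from (8) and the induction hypothesis. Property 2 follows from
$$\gamma\,(Mw-w)=(g-\gamma w-w')+(w'-M'w').$$
Finally, $M$ is composed of integrals of $w$ against kernels that do not depend on $w$. It is therefore linear and preserves joint measurability. ∎

### A.2 Proof of Theorem 7

Only Part 2 needs proof. Choose $k$ coordinates $j_1,\dots,j_k$ that are not mutually independent, and Borel sets $B_1,\dots,B_k$ for which the product rule fails. Any $k-1$ coordinates are independent, so
$$\mathbb E\prod_{h=1}^k\big(\mathbf 1_{B_h}(X_{j_h})-\mathbb P(X_{j_h}\in B_h)\big)=\mathbb P\big(X_{j_h}\in B_h\ \forall h\big)-\prod_{h=1}^k\mathbb P(X_{j_h}\in B_h)\ne0.$$
Let $J$ be a union of at least $cd$ disjoint translates of $\{j_1,\dots,j_k\}$ inside $(d/2,d]$. Let the maps $z_j$ be the corresponding centered indicators.

The mixing coefficients of $Z$ are at most those of $X$, so (2) gives Condition 1 of Definition 3. Condition 2 holds by minimality of $k$. Condition 3 is the disjoint tuples example. Thus $T\ge cd$. Absolute regularity coefficients are bounded by uniform mixing coefficients (Bradley, 2005), so $\beta\le\operatorname{mix}(\lfloor d/2\rfloor)\le Ce^{-cd}$.

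Next, there is a Borel set $B_0$ with
$$v:=\mathbb E\operatorname{Var}\big(\mathbf 1_{B_0}(X_1)\mid X_2,X_3,\dots\big)>0 .$$
Otherwise $X_1$ would almost surely be a function of $(X_j)_{j\ge2}$. By stationarity and iteration, it would be a function of $(X_j)_{j>h}$ for every $h$. Mixing would then force $X_1$ to be constant, and the process would be i.i.d.

Apply Theorem 4 with $\ell=0$ to $f_0=\mathbf 1_{B_0}(x_1)$. Since $\sqrt\Delta$ is the $L^2(\mu_d)$ distance to a subspace, $\sqrt{\Delta(\mu_d,f)}\ge\sqrt v-C/\sqrt d$. An affine rescaling of $f$ to $[0,1]$ completes the proof.

For a stationary Markov chain, independence of $X_1$ and $X_2$ implies that the chain is i.i.d. Hence $k=2$ in that case. ∎

### A.3 Proof of Corollary 8

Constants here depend on $B$. Take $J=[d]\setminus\{1\}$ and $z_j=\sin$. Then $Z$ is centered and is a 1-Lipschitz image of $X_J$. Gaussian concentration gives $K\le C$. The Gaussian Poincaré inequality gives $\operatorname{Cov}(Z)\preceq BI$, so $\|\Gamma\|_{\rm op}\le B$.

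For $j\ne h$ we have $\Gamma_{jh}=e^{-1}\sinh\Sigma_{jh}$. Since $\sum_h\Sigma_{1h}^2\le B^2$, it follows that
$$\|\Gamma\|_*\ge\frac{\|\Gamma\|_F^2}{B}\ge\frac{d/B-2B^2}{e^2B}.$$
So the features in $J$ are weakly dependent with $k=2$ and $T\ge cd$.

Let $g=M\mathbf 1$ be given by Lemma 6. Put $\omega=d^{1/6}$ and $f(x)=\sin(\omega x_1)\,g(x_J)$. Given $X_J$, the variable $X_1$ is Gaussian with variance $1/(\Sigma^{-1})_{11}\ge1/B$. Therefore
$$|\mathbb E[\sin(\omega X_1)\mid X_J]|\le e^{-\omega^2/(2B)}.$$
By (1),
$$|\phi_1(\mu,f,x)|\le\|Ag\|_\infty+\|g\|_\infty\, e^{-\omega^2/(2B)}\le Ce^{-cd^{1/3}}.$$
The same conditional estimate shows that $\Delta(\mu,\sin(\omega x_1))\to1/2$. Also $\|f(X)-\sin(\omega X_1)\|_2\le C/\sqrt d$. Rescale $f$ to $[0,1]$. ∎

## Appendix B. Proof of Theorem 9

Let $J=[d]\setminus\{1\}$ and $n=km$. All operator norms refer to the maximum norm on functions on $\{\pm1\}^J$. By (1),
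$$\phi_1(\mu,f,(1,y))-\phi_1(\mu,f,(-1,y))=A\big(f(1,\cdot)-f(-1,\cdot)\big)(y).$$
It therefore suffices to bound $\|A^{-1}\|$.

**Step 1: Complex correlations.** Write $\chi_S=\prod_{j\in S}x_j$, and define
$$N\chi_S=|S|\,\chi_S,\qquad L\chi_S=\sum_{\text{blocks }e\subseteq S}\chi_{S\setminus e}.$$
The discrete derivatives $\partial_jg=(g|_{x_j=1}-g|_{x_j=-1})/2$ have norm at most 1. Since $N=\sum_jx_j\partial_j$ and $L=\sum_e\prod_{j\in e}\partial_j$, we have $\|N\|\le n$ and $\|L\|\le m$.

For $t\in[0,1]$ and $\theta\in\mathbb C$, let
$$V_{t,\theta}=t^N\exp\big(\theta(1-t)^kL\big).$$
Checking on the functions $\chi_S$ shows that $V_{t,\theta}$ keeps each coordinate with probability $t$ and integrates out the others against the block densities $1+\theta\chi_e$. In particular, $A=\int_0^1V_{t,\rho}\,dt$.

The operator $V_{t,\theta}$ is a tensor product over the blocks. Each block measure has uniform proper marginals and total variation $(|1+\theta|+|1-\theta|)/2$. If $|\operatorname{Re}\theta|\le3/4$, this is at most $1+2(\operatorname{Im}\theta)^2$, and so $\|V_{t,\theta}\|\le e^{2m(\operatorname{Im}\theta)^2}$. For $\theta\in[0,1/2]$ and $0<\eta\le1/4$, Cauchy's estimate gives
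$$\|\partial_\theta^{\,r-1}V_{t,\theta}\|\le(r-1)!\,\eta^{1-r}e^{2m\eta^2}.\tag{10}$$

**Step 2: A series for the inverse.** Let $N!$ multiply $\chi_S$ by $|S|!$. The beta integral $\int_0^1t^p(1-t)^{kv}dt=p!\,(kv)!/(p+kv+1)!$ gives
$$A=N!\,(I+H)\,\big((N+1)!\big)^{-1},$$
where
$$H=\sum_{v\ge1}\frac{(kv)!}{v!}(\rho L)^v=\int_0^\infty e^{-b}\,k\rho\,b^{k-1}L\,e^{\rho b^kL}\,db .$$
The operator $H$ is nilpotent, so
$$A^{-1}=(N+1)\sum_{r\ge0}(-1)^rN!\,H^r(N!)^{-1}.\tag{11}$$

For $r\ge1$, write $H^r$ as an integral over $b\in[0,\infty)^r$. Substitute $b=s\omega$, where $\omega$ lies in the simplex $\sum_h\omega_h=1$ and $db=s^{r-1}ds\,d\omega$. Put $\theta(\omega)=\rho\sum_h\omega_h^k\in[0,1/2]$. Integrating over $s$ gives
$$H^r=(k\rho)^r\sum_{v\ge r}\frac{(kv-1)!}{(v-r)!}\,L^v\int\theta(\omega)^{v-r}\prod_h\omega_h^{k-1}\,d\omega .$$
When $L^v$ maps degree $p+kv$ to degree $p$, conjugation by $N!$ contributes the factor $p!/(p+kv)!$. Moreover, $p!\,(kv-1)!/(p+kv)!=\int_0^1t^p(1-t)^{kv-1}dt$. Hence
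$$N!\,H^r(N!)^{-1}=(k\rho)^r\int_0^1(1-t)^{k-1}\int\prod_h\omega_h^{k-1}\;\partial_\theta^{\,r-1}V_{t,\theta}\Big|_{\theta=\theta(\omega)}L\;d\omega\,dt .$$

**Step 3: Summation.** Dirichlet's integral gives $\int\prod_h\omega_h^{k-1}d\omega=((k-1)!)^r/(kr-1)!$. We also have $(kr-1)!\ge(r-1)!\,((k-1)r)!$. With (10), this yields
$$\|N!\,H^r(N!)^{-1}\|\le m\,e^{2m\eta^2}\,\frac{(k!\,\rho/\eta)^r}{((k-1)r)!}.$$
Summing in (11), we get
$$\|A^{-1}\|\le(n+1)\Big(1+m\exp\big(2m\eta^2+(k!\,\rho/\eta)^{1/(k-1)}\big)\Big).$$
Choose $\eta=\frac\rho2(1+\rho^2m)^{-(k-1)/(2k-1)}\le\frac14$. Both terms in the exponent are then at most $C(1+\rho^2m)^{1/(2k-1)}$. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Lemma 13

Since $\nabla P(0)=0$ and $\|\nabla^2P\|_{\rm op}\le1$, we have $|\nabla P|\le\sqrt n$ on the cube. So
$$P=\big(P+|z|^2/2\big)-|z|^2/2$$
is a difference of two convex $2\sqrt n$-Lipschitz functions.

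Fix a hybrid $Y$. Put $p_0=a/s$, $p_h=b_h/s$ and $Z^{(h)}=z(X^{(h)})$, and let
$$\bar Z=p_0\,z(x)+\sum_{h=1}^mp_hZ^{(h)}\in[-1,1]^J.$$

First condition on the sources. The coordinates of $z(Y)$ are then independent with mean $\bar Z$. By multilinearity, $P(z(Y))$ has conditional mean $P(\bar Z)$. Talagrand's inequality, applied to both convex parts, gives
$$\|P(z(Y))-P(\bar Z)\|_r\le C\sqrt{nr}.$$

Next let $\psi$ be either convex part, and reveal the sources one at a time. Given the past, the $h$-th martingale increment of $\psi(\bar Z)$ is a centered convex function of $Z^{(h)}$ with Lipschitz constant $2p_h\sqrt n$. By Condition 1, its $L^r$ norm is at most $2p_hK\sqrt{nr}$. Since $\sum_hp_h\le1$, the triangle inequality gives
$$\|P(\bar Z)-\mathbb EP(\bar Z)\|_r\le4K\sqrt{nr},$$
whatever the number of sources.

Finally, expand each monomial of $P(\bar Z)$. By Condition 2, a term has mean zero if some source supplies between 1 and $k-1$ of its factors. Therefore
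$$\mathbb EP(\bar Z)=p_0^k\,P(z(x))+\mathbb EP(Z)\sum_{h=1}^mp_h^k .$$
Combine the three displays and multiply by $s^k/\mathbb EP(Z)\le s^k/(\rho n)$. This gives $\|D\|_r\le CK(\rho\sqrt n)^{-1}\sqrt r\,s^k$. ∎

### C.2 Proof of Lemma 14

Let $\Lambda\to\infty$ through multiples of $2\pi$, and let $u$ range over a fixed compact subset of $\mathbb C$. Put
$$y=\Lambda^{1/k},\qquad\zeta=\tfrac12\log\Lambda+u,\qquad\lambda=(ik\Lambda+\zeta)/y .$$
For large $\Lambda$ we have $\operatorname{Re}\zeta\ge1$, so $\operatorname{Re}\lambda>0$. Substituting $s=yv$ gives $F_j(\lambda)=y^{j+1}I_j(u)$, where
$$I_j(u)=\int_0^\infty v^je^{-\zeta v}e^{i\Lambda\psi(v)}dv,\qquad\psi(v)=v^k-kv .$$
The only critical point of $\psi$ on $[0,\infty)$ is $v=1$. We have $\psi(1)=1-k$, $\psi''(1)=k(k-1)$ and $\psi'(0)=-k$. Split the integral using a smooth cutoff that is supported in $(1/2,3/2)$ and equals 1 near $v=1$.

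Away from $v=1$, the function $1/\psi'$ and its derivatives are bounded. Two integrations by parts show that this part equals
$$\frac{\mathbf 1\{j=0\}}{ik\Lambda}+O(\Lambda^{-2}\log^2\Lambda).$$

Near $v=1$ we use stationary phase (Hörmander, 1990, Theorem 7.7.5). For a smooth amplitude $\xi$ supported in $[1/2,3/2]$, it gives
$$\int\xi\,e^{i\Lambda\psi}\,dv=c_k\Lambda^{-1/2}e^{i\Lambda\psi(1)}\xi(1)+O\big(\Lambda^{-3/2}\|\xi\|_{C^4}\big),\qquad c_k=\Big(\frac{2\pi i}{k(k-1)}\Big)^{1/2}.$$
In our case $\xi(1)=\Lambda^{-1/2}e^{-u}$, $\|\xi\|_{C^4}=O(\log^4\Lambda)$ and $e^{i\Lambda\psi(1)}=1$. Adding the two parts, we get
$$\Lambda\, I_j(u)\longrightarrow\frac{\mathbf 1\{j=0\}}{ik}+c_ke^{-u}\qquad\text{locally uniformly in }u\in\mathbb C.$$
For $j=0$ the limit has an isolated zero $u_0$. By Hurwitz's theorem, $I_0$ has zeros that tend to $u_0$. For $1\le j\le\ell+1$ the limit does not vanish at $u_0$, so $I_j$ is nonzero at these zeros once $\Lambda$ is large. Fix one such $\Lambda$, and let $\lambda_0$ be the corresponding value of $\lambda$. ∎
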